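\documentclass[11pt, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\T}{\boldsymbol{T}}
\newcommand{\wv}{\boldsymbol{wv}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pn}{\mathcal{P}_n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\unf}{unf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[Injustice without rigging]{Injustice without rigging: How unfair an
honest tournament can be when the entrants are not known in advance}
\author{Claude}
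\date{Autonomous unpublished manuscript}


\begin{abstract}
In 2018 Hegarty, Martinsson and Wedin showed that a matchplay tournament can
be symmetric, never reward a loss, and still give a worse player a higher
probability of winning than a better one. Their examples are tailored to one
matrix of match probabilities. We ask how much unfairness remains when one
such tournament, of bounded length, has to work for many fields of $n\geq 3$
players. Suppose first that we know only that each player is better than the
next by at least $\eta$ against every opponent. We prove that an ordering of
the win probabilities can be guaranteed for every $\eta>0$, by a tournament
depending on $\eta$, if and only if it puts the $m$ best players first, in
any order, for some $0<m<n$. This is a case of a criterion covering all open
convex sets of win vectors. We also find, asymptotically as $\eta\to0$, the
largest margin by which a given rank can be favoured over a better one; with
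no separation it cannot always be favoured. Suppose next that the entrants
come from a known pool of $N$ strictly ranked players. If
$n\geq C_\varepsilon\log^*N$, we construct a tournament whose win vector is
at total variation distance at least $1-\varepsilon$ from every fair vector,
whichever $n$ players enter. For small $\varepsilon$ this condition is best
possible, apart from the value of $C_\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

At the 2012 Olympic Games, four pairs were disqualified from the women's
badminton doubles for trying to lose their last group matches. All four had
already reached the quarter-finals and were playing for a more convenient
place in the draw. Within months the sport's governing body had changed the
format for the 2016 Games. It did so, of necessity, without knowing who would
be playing. This is the usual order of events: first the rules are written,
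and then the players turn up.

The mathematical examples of unfair tournaments pay little attention to this
order. They use a model in which player $i$ beats player $j$ with a fixed
probability $p_{ij}$, and in which the matrix $(p_{ij})$ is \emph{doubly
monotonic}, so that a player with a lower number does at least as well
against every opponent. A tournament is \emph{unfair} at such a matrix if
some player is more likely to win it than a better one. Israel \cite{Isr}
showed that this can happen in an unbalanced knockout with a random draw, and
Schwenk \cite{Sch} that it can happen under standard seeding. Hegarty,
Martinsson and Wedin \cite{HMW} studied the whole class of tournaments which
are \emph{symmetric}, meaning that the names of the players are irrelevant,
and \emph{honest}, meaning that nobody can ever gain by losing a match. They
found unfair ones for every number $n\geq3$ of players. Up to boundary
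points, they determined the possible vectors of win probabilities for $n=3$,
and realized a large polytope of such vectors for general $n$.

In all of these examples the unfairness is exhibited at a matrix chosen for
the purpose. In the general construction of \cite{HMW} the matrix is even
written into the rules, and the authors remark that their tournaments feel
``rigged''. One might hope, then, that the phenomenon disappears once the
organizer is denied such precise information. We will see that it does not,
and we will find out how far it goes. Here is a guide to the remaining
sections, in which all tournaments have bounded length.

\begin{itemize}
\item Section \ref{sect:defi} recalls the model and describes two kinds of
partial information. The organizer may know that the players are
\emph{$\eta$-separated}, each being better than the next by at least $\eta$
against every opponent. Alternatively he may know a \emph{pool} of $N$
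players, any $n$ of whom might enter.

\item Section \ref{sect:orders} begins with a simple symmetric and honest
tournament which, for all $\eta$-separated players, reverses the order of the
best $n-1$ of them. Only its length depends on $\eta$. Our first main result,
Theorem \ref{thm:convex}, determines which open convex conditions on the win
probabilities can be guaranteed in this way for every $\eta>0$. In particular
(Corollary \ref{cor:orders}), an ordering can be guaranteed precisely when,
for some $0<m<n$, its $m$ favourites are the $m$ best players.

\item Section \ref{sect:margins} determines the largest amount by which
player $j$ can be favoured over a better player $i$ in every $\eta$-separated
field. For fixed $n$ and $\eta\to0$, it is $(2/j+o(1))\eta$ if $i>1$, and
$(2/j-2/n+o(1))\eta$ if $i=1$.

\item These margins are small, but only because the beneficiary was named in
advance. Section \ref{sect:pool} contains our second main result, Theorem
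\ref{thm:pool}. For any strictly ranked pool with $\log^*N=o(n)$, there is a
symmetric and honest tournament whose win vector has total variation distance
$1-o(1)$ from all fair vectors, \emph{whichever} $n$ players enter. Once
$\log^*N$ slightly exceeds $n$, every symmetric and honest tournament is
within $1/n$ of fair for some choice of entrants. So the size of pool needed
to force even one nearly just outcome is a tower of twos of height
$\Theta(n)$.

\item Section \ref{sect:close} shows that the separation cannot be dropped
from Sections \ref{sect:orders} and \ref{sect:margins}. If $i<j$, and a
symmetric and honest tournament never prefers $i$ to $j$ at a doubly
monotonic matrix, then it is equivalent to drawing lots.

\item Section \ref{sect:final} records what we have left open.
\end{itemize}

We know of no earlier work on these questions, but several of our tools are
borrowed. Ramsey's theorem was used by Moran, Snir and Manber \cite{MSM} to
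make an algorithm forget everything about its input except the order. Gravin,
Sun and Tang \cite{GST} proved that a range of tower size is really needed
for this in a certain guessing game. The construction in Section
\ref{sect:pool} uses the colour reduction of Cole and Vishkin \cite{CV}, and
an idea of Pudl\'ak and R\"odl \cite{PR}, see also \cite{PRW}, which is to
colour a set by combining shift graph colourings of its consecutive blocks.
It also splits the players at random into those who judge and those who are
judged, a device familiar from impartial selection \cite{AFPT}.

\section{Formal Definitions}\label{sect:defi}

We follow \cite{HMW}, and assume throughout that $n\geq3$. Let $\M_n$ be the
set of matrices $P=(p_{kl})\in[0,1]^{n\times n}$ with $p_{kl}+p_{lk}=1$. An
$n$-player \emph{tournament} $\T$ is a randomized algorithm which arranges a
bounded number of matches, one after another, and then names a winner. If $k$
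beats $l$ with probability $p_{kl}$ each time they meet, independently of the
past, then $k$ is named with some probability $\pi_k(P)$. This is a
polynomial in the entries of $P$. The \emph{win vector} is
$\wv(P)=(\pi_1(P),\dots,\pi_n(P))$, an element of the simplex $\Pn$ of
probability vectors.

\medskip\noindent
{\sc Symmetry:} $\T$ is \emph{symmetric} if renaming the players in $P$
always permutes the win vector in the same way.

\medskip\noindent
{\sc Honesty:} Consider a state of $\T$ in which a match involving $k$ has
just been announced. Let $\pi_k^+(P)$ and $\pi_k^-(P)$ be his chances of
winning the tournament after winning and after losing this match, when later
matches are governed by $P$. Then $\T$ is \emph{honest} if
$\pi_k^+(P)\geq\pi_k^-(P)$ for all such states and all $P\in\M_n$.

\medskip
To \emph{buff} player $k$ is to increase some of the entries $p_{kl}$,
$l\neq k$, and decrease the entries $p_{lk}$ accordingly. Players with equal
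rows are \emph{clones}, and in a symmetric tournament they have equal
chances. We will use the following fact repeatedly.

\begin{lemma}[{\cite[Lemma 3.2]{HMW}}]\label{lem:buff}
In an honest tournament, buffing $k$ does not decrease $\pi_k$.
\end{lemma}

\noindent
{\sc Separation:} For $\eta\geq0$ put
\[
\D_n(\eta)=\{P\in\M_n:\ p_{kl}-p_{k+1,l}\geq\eta
\text{ for all $k<n$ and all $l$}\}.
\]
Thus $\D_n=\D_n(0)$ is the set of doubly monotonic matrices. We call $P$
\emph{strict} if it lies in $\D_n(\eta)$ for some $\eta>0$. The \emph{fair}
vectors are the elements of $\F_n=\{x\in\Pn:x_1\geq\dots\geq x_n\}$.

\medskip\noindent
{\sc Pools:} A \emph{pool} of size $N$ is a matrix in $\D_N$, and its members
are the players $1,\dots,N$. A \emph{field} is a set $X$ of $n$ members. We
identify it with the corresponding principal submatrix, so that $\pi_k(X)$ is
the win probability of the $k$th best member of $X$. The \emph{linear pool}
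with parameter $\eta$ has $N=\lfloor1/(2\eta)\rfloor$ and
$p_{kl}=\frac12+\eta(l-k)$. All of its fields lie in $\D_n(\eta)$.

\medskip
Our examples all come from one template, that of \cite[Definition 6.2]{HMW}
with the requirement of continuity removed. A \emph{rule} is a map
$f:\M_n\to\Pn$ which commutes with renaming the players and is
\emph{monotone}, in the sense that buffing $k$ never decreases $f_k$. In the
tournament $\T_{f,R}$ each pair meets $R$ times, according to a fixed
schedule. The winner is then drawn from the distribution $f(\hat P)$, where
$\hat p_{kl}$ is the proportion of their matches in which $k$ beat $l$.

\begin{lemma}\label{lem:rule}
If $f$ is a rule, then $\T_{f,R}$ is symmetric and honest. If $f$ is
continuous at every point of a compact set, then the win vector of $\T_{f,R}$
tends to $f$ uniformly on that set as $R\to\infty$.
\end{lemma}

\begin{proof}
The win vector is $\mathbb{E}f(\hat P)$, which gives symmetry. Changing one
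loss of $k$ into a win, with all other results fixed, buffs $k$ in $\hat P$,
and this gives honesty. The last claim holds because, by Chebyshev's
inequality, $\hat P\to P$ in probability, uniformly in $P$.
\end{proof}

Finally, call a nonempty set $S\subseteq[n]$ \emph{dominant} in $P$ if
$p_{kl}>\frac12$ whenever $k\in S$ and $l\notin S$. Dominant sets are nested,
so there is at most one of each size. If $P$ is strict, they are the sets
$[m]$. When $k$ is buffed, the dominant sets which contain him remain
dominant, and any set which becomes dominant contains him.

\section{Enforceable outcomes}\label{sect:orders}

We start with an example whose rules mention no matrix at all.

\medskip\noindent
{\sc The wooden spoon tournament:}
\par\emph{Step 1:} Every pair of players meets $R$ times.
\par\emph{Step 2:} Draw a player $z$ by lot. He wins the tournament, unless
he has a losing record against every opponent.
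\par\emph{Step 3:} In the latter case, draw a challenger $l\neq z$ by lot.
With probability $2\hat p_{lz}-1$, the title passes to a uniformly random
player other than $z$ and $l$. Otherwise $z$ keeps it.

\medskip
This is $\T_{f,R}$, where $f$ is uniform unless some player $z$ has
$p_{zl}<\frac12$ for all $l\neq z$, in which case
\[
f_k(P)=\frac1n+\frac{1}{n(n-1)(n-2)}\sum_{l\neq k,z}(2p_{lz}-1)
\qquad(k\neq z).
\]
Buffing $k\neq z$ leaves this expression unchanged. Buffing $z$ increases his
share for as long as he holds the wooden spoon. He has less than $1/n$ while
he holds it, and anyone who does not hold it has at least $1/n$. Hence $f$ is
a rule. If $P$ is strict, then $z=n$ and $p_{1n}>\dots>p_{n-1,n}$. So, by
Lemma \ref{lem:rule}, for each $\eta>0$ and all large $R$ we have
\[
\pi_{n-1}(P)>\pi_{n-2}(P)>\dots>\pi_1(P)>\pi_n(P)
\qquad\text{for every }P\in\D_n(\eta).
\]
The second worst player is always the favourite. Could we have brought the
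worst player into the reversal too? To answer this and all similar questions,
we make a definition.

\begin{definition}
A set $U\subseteq\mathbb{R}^n$ is \emph{enforceable} if, for every $\eta>0$,
there is a symmetric and honest tournament such that $\wv(P)\in U$ for all
$P\in\D_n(\eta)$.
\end{definition}

\begin{theorem}\label{thm:convex}
Let $U\subseteq\mathbb{R}^n$ be open and convex.
\par (i) If the closure $\overline U$ contains no fair vector, then $U$ is
not enforceable.
\par (ii) Otherwise, let $x$ be any fair vector in $\overline U$. Then $U$ is
enforceable if and only if there is some $y\in U\cap\Pn$ such that
\begin{equation}\label{eq:sign}
\sgn(y_k-x_k)\geq\sgn(y_{k+1}-x_{k+1})\quad\text{whenever }x_k=x_{k+1}.
\end{equation}
Moreover, if $U$ is not enforceable, then there is an $N_0$ such that, for
every symmetric and honest tournament, every pool of size at least $N_0$ has
a field $X$ with $\wv(X)\notin U$.
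\end{theorem}

\begin{corollary}\label{cor:orders}
Let $\sigma$ be a permutation of $[n]$. The ordering
$\pi_{\sigma_1}>\dots>\pi_{\sigma_n}$ is enforceable if and only if
$\{\sigma_1,\dots,\sigma_m\}=[m]$ for some $0<m<n$.
\end{corollary}

\begin{proof}
Apply part (ii) with $x$ uniform. If $y\in\Pn$ is ordered according to
$\sigma$ and satisfies \eqref{eq:sign}, then $\{k:y_k>1/n\}$ is a nonempty
proper subset of $[n]$ which has both the form $[m]$ and the form
$\{\sigma_1,\dots,\sigma_m\}$. Conversely, given such an $m$, take any
$y\in\Pn$ ordered according to $\sigma$ with
$y_{\sigma_m}>1/n>y_{\sigma_{m+1}}$.
\end{proof}

Such permutations are usually called \emph{decomposable}. The complete
reversal is not one of them. In the same way, the theorem shows that none of
the conditions $\pi_n>\pi_1$, $\pi_1<1/n$ and $\pi_n>1/n$ is enforceable.

The negative half of the theorem rests on two lemmas. In both, a pool and a
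symmetric, honest tournament are fixed.

\begin{lemma}\label{lem:leap}
Let $Y=\{y_1<\dots<y_{n+1}\}$ be a set of members of the pool and let
$1\leq i<j\leq n$. Then
$\pi_j(Y\setminus\{y_i\})\leq\pi_i(Y\setminus\{y_{j+1}\})$.
\end{lemma}

\begin{proof}
The $j$th best member of $Y\setminus\{y_i\}$ is $y_{j+1}$. Buff him until he
performs like $y_i$ against the other $n-1$ players. Up to renaming, the
result is the field $Y\setminus\{y_{j+1}\}$, in which he is the $i$th best.
Now use Lemma \ref{lem:buff} and symmetry.
\end{proof}

Let $r_m(c)$ be the least number $r$ such that, whenever the $m$-subsets of
an $r$-set are given $c$ colours, some $(m+1)$-set has all its $m$-subsets of
the same colour. It is finite by Ramsey's theorem.

\begin{lemma}\label{lem:ramsey}
Let $\kappa$ be a non-decreasing function on $[0,1]$ with at most $c$ values,
and let $2\leq m\leq n$. Let $Z$ be a set of $n-m$ members of the pool, and
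$W$ a set of at least $r_m(c^m)$ members, all preceding those of $Z$. Then
$Z$ can be completed, by $m$ members of $W$, to a field $X$ with
$\kappa(\pi_1(X))\geq\dots\geq\kappa(\pi_m(X))$.
\end{lemma}

\begin{proof}
Give an $m$-set $A\subseteq W$ the colour
$(\kappa(\pi_k(A\cup Z)))_{k\leq m}$, and take an $(m+1)$-set all of whose
$m$-subsets have the same colour $(\kappa_1,\dots,\kappa_m)$. Let $Y$ be its
union with $Z$. For each $k<m$, Lemma \ref{lem:leap} with $i=k$ and $j=k+1$
gives $\kappa_{k+1}\leq\kappa_k$.
\end{proof}

Define the \emph{unfairness} of a vector $y\in\Pn$ to be its total variation
distance from the fair set,
\[
\unf(y)=\min_{x\in\F_n}\tfrac12\|y-x\|_1\in[0,1].
\]
Let $q$ be a positive integer and apply Lemma \ref{lem:ramsey} with $m=n$ and
$\kappa(t)=\lfloor qt\rfloor$. If we round the coordinates of $\wv(X)$ down
to multiples of $1/q$, and give all the lost mass to the first coordinate, we
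get a fair vector. Hence
\begin{equation}\label{eq:nearfair}
\text{every pool of size at least $r_n((q+1)^n)$ has a field with }
\unf(\wv(X))\leq n/q.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Part (i) follows from \eqref{eq:nearfair}, since $\F_n$ is compact and hence
at positive distance from $\overline U$. For necessity in (ii), apply Lemma
\ref{lem:ramsey} with $m=n$ and $\kappa(t)=\sum_k\sgn(t-x_k)$. Every term of
this sum is non-decreasing, so $\kappa(s)\geq\kappa(t)$ implies
$\sgn(s-x_k)\geq\sgn(t-x_k)$ for all $k$. Thus every large enough pool has a
field whose win vector satisfies \eqref{eq:sign}. Both arguments apply to
linear pools with small $\eta$, and in both the required size of pool is
independent of the tournament. So the theorem, including its last sentence,
will follow once we have proved sufficiency in (ii).

Fix $\eta>0$. We first realize $x$ itself. Put
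\[
g(P)=\frac1n\mathbf{1}+\sum_{S}\,(x_{|S|}-x_{|S|+1})
\Big(\mathbf{1}_S-\frac{|S|}{n}\mathbf{1}\Big),
\]
where the sum is over the dominant sets $S\neq[n]$. As
$\sum_{m<n}m(x_m-x_{m+1})=1-nx_n$, we have $g(P)\in\Pn$ for all $P$, and
$g(P)=x$ for strict $P$. When $k$ is buffed, any term which appears has
$k\in S$ and any term which disappears has $k\notin S$. So $g$ is a rule. If
$y=x$, we are done by Lemma \ref{lem:rule}.

Suppose then that $u=y-x\neq0$. We may assume that $u$ has no zero
coordinates, since these can be raised slightly at the expense of a positive
one without affecting \eqref{eq:sign}. Group together those $k\in[n]$ which
have the same value of $x_k$ and the same sign of $u_k$. By \eqref{eq:sign}
the groups are intervals $I_1<\dots<I_r$, each either \emph{positive} or
\emph{negative}. Let $\delta$ be the least positive difference between two
coordinates of $x$, or $\delta=1$ if $x$ is uniform. Again by
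\eqref{eq:sign},
\begin{equation}\label{eq:drop}
\text{if $I_c$ is negative or $I_{c+1}$ is positive, then $x$ drops by at
least $\delta$ from $I_c$ to $I_{c+1}$.}
\end{equation}

A \emph{layering} of $P\in\M_n$ is an ordered partition $(B_1,\dots,B_r)$ of
the players, with $|B_c|=|I_c|$, such that every set $B_1\cup\dots\cup B_c$
is dominant. There is at most one. If there is none, put $f(P)=g(P)$. If
there is one, give the players in $B_c$ the sign of $I_c$ and proceed as
follows.

\par\emph{Step 1:} Let $a_{kl}$ be the number
$\frac4\eta(p_{kl}-\frac12)$, rounded away from zero to an integer. Thus
$a_{lk}=-a_{kl}$. The \emph{score} $s_k$ is the sum of $a_{kl}$ over all
players $l$ whose sign is opposite to that of $k$.

\par\emph{Step 2:} Assign the ranks in $I_c$ to the players in $B_c$ in order
of decreasing score, breaking ties uniformly at random. Let $v_k$ be the
expected value of $u_{\mathrm{rank}(k)}$.

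\par\emph{Step 3:} Let $s$ be the total score of the positive players, and
put
\[
f(P)=g(P)+tv,\qquad t=\theta K^{s},\qquad
K=\frac{\max_k|u_k|}{\min_k|u_k|}.
\]
The possible values of $s$ are bounded, so we can fix the constant $\theta>0$
in such a way that $t$ always lies in an interval $[t_0,\delta/n]$ with
$t_0>0$.

\medskip
For $k\in B_c$, the number $g_k(P)$ is the value of $x$ on $I_c$. Hence
$f(P)$ is an average of rearrangements of $x+tu$, and lies in $\Pn$. Clearly
$f$ commutes with renaming. To check monotonicity, increase a single entry
$p_{kl}$. By splitting the increase at $\frac12$, we may assume that dominant
sets are only created or only destroyed. If there is no layering either
before or after, then $f=g$. Otherwise there are three cases.

\par\emph{Case 1: The same layering is present before and after.} If $k$ and
$l$ have the same sign, or if $a_{kl}$ is unchanged, then $tv$ is unchanged.
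If not, and $k$ is positive, then $t$ is multiplied by at least $K$, while
$v_k>0$ is divided by at most $K$. If instead $k$ is negative, then $t$ is
divided by at least $K$, while $|v_k|$ is multiplied by at most $K$. So
neither $tv_k$ nor $g_k$ decreases.

\par\emph{Case 2: A layering appears.} Say $k\in B_c$. Then $l$ is in a later
layer. If $k$ is positive, the new term $tv_k$ is a gain. If he is negative,
it is a loss of at most $\delta/n$. But $B_1\cup\dots\cup B_c$ has just
become dominant, so by \eqref{eq:drop} $g_k$ has grown by at least
$\delta/n$.

\par\emph{Case 3: A layering disappears.} Say $k\in B_c$. Then $l$ was in an
earlier layer. If $k$ was negative, the removal of $tv_k$ is a gain. If he
was positive, it is a loss of at most $\delta/n$. But
$B_1\cup\dots\cup B_{c-1}$ has just ceased to be dominant, so by
\eqref{eq:drop} $g_k$ has again grown by at least $\delta/n$.

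\medskip
Thus $f$ is a rule. If $P\in\D_n(\eta/2)$, then the layering is
$(I_1,\dots,I_r)$, and $a_{kl}>a_{k+1,l}$ for all $k<n$ and all $l$, because
each rounding error is less than one. Both signs occur, so the scores
strictly decrease along each layer, and $v=u$. Therefore $f$ maps
$\D_n(\eta/2)$ into the segment $\{x+tu:t_0\leq t\leq1\}$. This is a compact
convex subset of $U$, since $U$ is open and convex, $x\in\overline U$ and
$y\in U$. Finally, as $R\to\infty$, the probability that
$\hat P\in\D_n(\eta/2)$ tends to one uniformly over $P\in\D_n(\eta)$. So for
large $R$ the win vector $\mathbb{E}f(\hat P)$ of $\T_{f,R}$ lies in $U$ for
every such $P$.
\end{proof}

\section{Optimal margins}\label{sect:margins}

The preceding proof makes no attempt to keep the unfairness large. For a
single pair of ranks $i<j$ we can find the best possible amount. Let
\[
\Gamma_{ij}(\eta)=\sup_{\T}\ \min_{P\in\D_n(\eta)}
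\big(\pi_j(P)-\pi_i(P)\big),
\]
the supremum being over all symmetric and honest $n$-player tournaments.

\begin{theorem}\label{thm:margin}
Fix $1\leq i<j\leq n$. Put $c_{ij}=\frac1j$ if $i>1$, and
$c_{1j}=\frac1j-\frac1n$. Then, as $\eta\to0$,
\[
2c_{ij}\,\eta\ \leq\ \Gamma_{ij}(\eta)\ \leq\ (2c_{ij}+o(1))\,\eta .
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Fix an integer $q\geq1$, and let $M$ be large
enough for Lemma \ref{lem:ramsey} to apply, with
$\kappa(t)=\lfloor qt\rfloor$ and any $m\leq n$, to sets $W$ of size $M$.
Take $\eta$ so small that the linear pool has size $N>2M$, and consider any
symmetric and honest tournament. Among the $M$ worst members of the pool, the
lemma yields a field $X'$ with $\pi_1(X')\geq\frac1n-\frac1q$. Let $Z$
consist of the $n-j$ worst members of $X'$. By the lemma again, $j$ of the
$M$ best members of the pool complete $Z$ to a field $X$ with
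$\pi_j(X)\leq\frac1j+\frac1q$.

Now make a list, from best to worst, of the players of ranks $i,\dots,j$ in
$X$, the players $M+1,\dots,N-M$, and the players of ranks $i,\dots,j$ in
$X'$. Any $j-i+1$ consecutive players on the list form a field together with
$Z$ and the $i-1$ best members of $X$. Call these fields
$X=X_0,X_1,\dots,X_T$, in order. Then $T\geq N-2M$, and $X_T=X'$ if $i=1$.
Lemma \ref{lem:leap} gives $\pi_j(X_{t+1})\leq\pi_i(X_t)$, so
\[
\sum_{t=0}^{T}\big(\pi_j(X_t)-\pi_i(X_t)\big)
\leq\pi_j(X_0)-\pi_i(X_T)\leq c_{ij}+\frac2q .
\]
Hence $\Gamma_{ij}(\eta)\leq(c_{ij}+2/q)/(N-2M)$. Let $\eta\to0$ and then
$q\to\infty$.

For the lower bound it suffices, by Lemma \ref{lem:rule}, to find a rule
which is continuous at strict matrices and has $f_j-f_i\geq2c_{ij}\eta$ on
$\D_n(\eta)$. If $(i,j)=(1,n)$, the uniform rule will do.

\medskip\noindent
{\sc Case I:} $i=1$ and $j<n$. If no $j$-set is dominant, let $f$ be uniform.
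If $B$ is a dominant $j$-set, give each $k\in B$ the probability
$\frac1n+c_{1j}\beta_k$, where $\beta_k$ is the average of $2p_{lz}-1$ over
$l\in B\setminus\{k\}$ and $z\notin B$. The players outside $B$ share the
remainder equally.

Buffing a member of $B$ does not change his probability. An outsider has at
most $1/n$, and buffing him can only lower the $\beta_k$ as long as $B$ stays
dominant. If $B$ ceases to be dominant, or if there was no such set to begin
with, then the buffed player belongs to any dominant $j$-set and so has at
least $1/n$. Thus $f$ is a rule. On $\D_n(\eta)$ we have $B=[j]$ and
\[
\beta_j-\beta_1=\frac{2}{(j-1)(n-j)}\sum_{z>j}(p_{1z}-p_{jz})\geq2\eta .
\]

\noindent
{\sc Case II:} $i>1$. Let $S$ and $S'$ denote the dominant sets of sizes
$i-1$ and $j$, when they exist. If neither exists, let $f$ be uniform. If
just one exists, let $f$ be uniform on it. If both exist, give each
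$k\in B=S'\setminus S$ the probability $(1-\alpha_k)/j$, where $\alpha_k$ is
the average of $2p_{sl}-1$ over $s\in S$ and $l\in B\setminus\{k\}$, and let
the members of $S$ share the remainder equally. Note that a member of $S$
always has at least $1/j$.

Buff a player $k$ who has positive probability. If $k\in S$, then no dominant
set of size $i-1$ or $j$ is created or destroyed, and the averages $\alpha_l$
can only grow. If $k$ lies in $S'$ but in no dominant $(i-1)$-set, then he
had at most $1/j$, and $S'$ remains dominant. Afterwards, either he is still
outside the same dominant set $S$, in which case $\alpha_k$ is unchanged, or
he has at least $1/j$. If neither set existed, then he belongs to any that
appears, and has at least $1/n$. Thus $f$ is a rule. On $\D_n(\eta)$ we have
$B=\{i,\dots,j\}$ and
\[
j(f_j-f_i)=\alpha_i-\alpha_j
=\frac{2}{(i-1)(j-i)}\sum_{s<i}(p_{sj}-p_{si})\geq2\eta .\qedhere
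\]
\end{proof}

\section{Tournaments for a pool of players}\label{sect:pool}

The telescoping sum in the last proof shows that, in a pool much larger than
$n$, no fixed rank can always be favoured substantially over a fixed better
one. We now let the beneficiaries vary with the field, and the picture
changes completely. As usual, $\log^*N$ denotes the number of times $\log_2$
must be applied to $N$ to obtain a number which is at most one.

\begin{theorem}\label{thm:pool}
(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the
following property. Given any strict pool of size $N$, and any $n$ with
$C_\varepsilon\log^*N\leq n\leq N$, there is a symmetric and honest
$n$-player tournament such that
\[
\unf(\wv(X))\geq1-\varepsilon\quad\text{for every field }X.
\]
\par (ii) If $\log^*N>n+\log^*(n^4)$ then, for every pool of size $N$ and
every symmetric and honest $n$-player tournament, there is a field $X$ with
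$\unf(\wv(X))\leq1/n$.
\end{theorem}

The plan for (i) is to hand almost all the probability to a sparse set of
``lucky'' players, scattered through the ranking. Honesty will come from the
fact that a player's luck depends only on other people's results. The
difficulty is that the number of lucky players must then be nearly the same
in \emph{every} field, since their probabilities have to add up to nearly
one. The next two lemmas arrange this. The first is an instance of a known
fact about local algorithms on directed paths, see \cite{CSS}. We include a
proof.

\begin{lemma}\label{lem:clock}
Let $L\geq2$ be an integer and $V$ a finite set with $|V|\geq2$. For some
$w=O_L(\log^*|V|)$ there is a function $\chi:V^w\to\mathbb{R}/\mathbb{Z}$
such that, whenever $v_1,\dots,v_{w+1}\in V$ are distinct,
\[
\chi(v_2,\dots,v_{w+1})-\chi(v_1,\dots,v_w)\in
\Big\{\frac1L,\ \frac1{L+1}\Big\}.
\]
\end{lemma}

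\begin{proof}
Put $D=L^2$, and consider sequences $(v_t)_{t\in\mathbb{Z}}$ in $V$ whose
terms are distinct whenever their positions are at most $D$ apart. We will
label the positions in such a way that the label of $t$ is a fixed function
of $(v_{t-r},\dots,v_{t+r})$, for a suitable radius $r$.

Fix $1\leq d\leq D$. Colouring $t$ with $v_t$ gives $t$ and $t+d$ different
colours. Following \cite{CV}, write the colours in binary, and recolour $t$
with the first place in which the colours of $t$ and $t+d$ differ, together
with the digit of $t$ in that place. Then $t$ and $t+d$ still have different
colours, and $c$ colours have been replaced by at most
$2\lceil\log_2c\rceil$. After $O(\log^*|V|)$ repetitions at most six colours
remain. Taking the product over all $d$, we obtain a colouring with $6^D$
colours in which positions at most $D$ apart have different colours.

Go through these colours in turn, marking each position of the current colour
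unless there is already a mark within distance $D$. At the end, consecutive
marks are between $D+1$ and $2D+1$ apart. Every integer exceeding $L^2$ is a
sum of terms equal to $L$ or $L+1$. So we can cut each gap, in a way
depending only on its length, into pieces of lengths $\ell\in\{L,L+1\}$.
Label the positions in such a piece $0,1/\ell,\dots,(\ell-1)/\ell$.
Consecutive labels now differ by $1/L$ or $1/(L+1)$ modulo one.

The radius used is $r=O(D\log^*|V|+D\,6^D)$, and we may assume $r\geq D$. Let
$w=2r+1$ and let $\chi$ be the function giving the label of the middle
position, extended arbitrarily to all of $V^w$. To finish, apply the
labelling to the periodic repetition of $v_1,\dots,v_{w+1}$.
\end{proof}

In the rest of this section $q$ is a sufficiently large integer, and the
constants implied by $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:lucky}
There is a constant $C(q)\geq q^{15}$ such that the following holds. Let
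$V\subset\mathbb{R}$ be finite, with $|V|\geq2$, and let
$m\geq C(q)\log^*|V|$. Then there is a family $\mathcal{H}$ of
$(m-1)$-subsets of $V$ such that, for every
$A=\{a_1<\dots<a_m\}\subseteq V$, the set
$\Lambda(A)=\{k:A\setminus\{a_k\}\in\mathcal{H}\}$ satisfies
\[
|\Lambda(A)|=\big(1+O(1/q)\big)\frac{m}{q^6},\qquad
\big|\Lambda(A)\cap[1,2m/q]\big|=O\Big(\frac{m}{q^7}\Big).
\]
\end{lemma}

\begin{proof}
Take $w$ and $\chi$ from Lemma \ref{lem:clock} with $L=q^7$, and choose
$C(q)$ so that $m\geq q^{15}(w+1)$. Put $B=q^8$ and
$d=\lfloor(m-1)/B\rfloor$, and note that $d>w$. Given an $(m-1)$-set, written
in increasing order, let its $b$th \emph{window} consist of the elements in
positions $(b-1)d+1,\dots,(b-1)d+w$, for $1\leq b\leq B$. Its \emph{phase} is
the sum of $\chi$ over its $B$ windows. Let $\mathcal{H}$ consist of the sets
whose phase lies in the arc $[0,q^{-6})$.

Fix $A$, and consider the \emph{runs} $J_b=\{k:(b-1)d+w<k\leq bd\}$,
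$1\leq b\leq B$. At most $B(w+1)\leq m/q^7$ indices lie in no run. The runs
have equal size, which is therefore $(1+O(q^{-7}))m/q^8$. If $k\in J_b$, then
the $c$th window of $A\setminus\{a_k\}$ is
\[
(a_{(c-1)d+1},\dots,a_{(c-1)d+w})\ \text{ if }c\leq b,\qquad
(a_{(c-1)d+2},\dots,a_{(c-1)d+w+1})\ \text{ if }c>b.
\]
So the phase of $A\setminus\{a_k\}$ has one value $h_b$ for all $k\in J_b$,
and $h_b-h_{b+1}\in\{1/L,1/(L+1)\}$.

Thus $h_1,\dots,h_B$ moves around the circle in one direction, at almost
constant speed, through a total distance between $q-1$ and $q$. It crosses
the arc $[0,q^{-6})$ completely $q+O(1)$ times, with $q+O(1)$ terms in the
arc on each crossing, and there are at most two incomplete crossings. Hence
$q^2+O(q)$ runs are contained in $\Lambda(A)$ and the other runs are disjoint
from it. This gives the first estimate. The interval $[1,2m/q]$ meets $O(L)$
runs, during which the phase makes $O(1)$ turns. So only $O(q)$ of these runs
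lie in $\Lambda(A)$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
\emph{(i)} Let $V$ be the set of entries of the pool. Then $|V|\leq N^2$, so
$\log^*|V|\leq2\log^*N$. We will take $q$ large in terms of $\varepsilon$.
Choose $C_\varepsilon$ so that Lemma \ref{lem:lucky} applies with $m=n-2$,
and let $\mathcal{H}$ be the family it provides. Put $\tau=(1-a/q)q^6/m$,
where the absolute constant $a>0$ is large enough that
$\tau|\Lambda(A)|\leq1-1/q$ for all $A$.

\medskip\noindent
{\sc The jury tournament:}
\par\emph{Step 1:} Every pair of players meets $R$ times. Let
$\tilde p_{kl}$ be the element of $V$ nearest to $\hat p_{kl}$, taking the
smaller one in case of a tie.
\par\emph{Step 2:} Make each player a \emph{juror} with probability $1/q$,
independently. The \emph{chairman} $c$ is the juror who has a winning record
against every other juror. If there is none, the winner is drawn uniformly
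from all $n$ players.
\par\emph{Step 3:} The \emph{witness} $z\neq c$ is the juror who has a
winning record against every juror except $c$ and himself. If there is none,
the chairman wins.
\par\emph{Step 4:} A player $k\neq c,z$ is \emph{lucky} if the $m-1$ numbers
$\tilde p_{zl}$, $l\neq c,z,k$, are distinct and form a member of
$\mathcal{H}$. Each lucky non-juror wins with probability $\tau$, and the
chairman wins with the remaining probability.

\medskip
We first check that Step 4 makes sense. If the $m$ numbers $\tilde p_{zl}$,
$l\neq c,z$, are distinct, then the lucky players receive at most $1-1/q$ in
total, by the choice of $\tau$. If two of the numbers coincide, then only the
two players concerned can be lucky, and $2\tau\leq1-1/q$. So a chairman
always receives at least $1/q$, which exceeds $1/n$.

Next, fix the jury. The results of a non-juror affect neither the choice of
$c$ and $z$ nor his own luck, so they do not affect his probability. A juror
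receives $0$ if somebody else is chairman, $1/n$ if nobody is, and more than
$1/n$ if he is chairman himself. In the last case the amount does not
otherwise depend on his results. Buffing him can only move him forward
through these three alternatives. After averaging over the jury, we see that
the tournament is $\T_{f,R}$ for a rule $f$. This rule is constant in a
neighbourhood of each field, as the pool is strict and has entries in $V$. By
Lemma \ref{lem:rule}, it now suffices to prove that
$\unf(f(P))\geq1-O(1/q)$ for every field $P$.

At $P$, the chairman and witness are the two best jurors. With probability
$1-O(1/q)$ they both exist and satisfy $c<z\leq q^2$. Condition on such a
pair $(c,z)$. It determines the set of lucky players; let $S_{cz}$ consist of
the lucky players $k>n/q$. The numbers $p_{zl}$ increase strictly with $l$,
and $n/q\leq2m/q$, so Lemma \ref{lem:lucky} gives
\[
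|S_{cz}|=\big(1+O(1/q)\big)\,m/q^6 .
\]
Since $n/q>z$, each member of $S_{cz}$ is a non-juror with conditional
probability $1-1/q$. The winner therefore lies in $S_{cz}$ with conditional
probability $(1-1/q)\,\tau\,|S_{cz}|=1-O(1/q)$.

Let $S$ be the union of the sets $S_{cz}$ over $c<z\leq q^2$. We have shown
that $f(P)$ gives $S$ mass $1-O(1/q)$, and that $|S|=O(n/q^2)$. But a fair
vector $x$ has $x_k\leq1/k<q/n$ for all $k\in S$, so it gives $S$ mass
$O(1/q)$. Hence $\unf(f(P))\geq1-O(1/q)$, as required.

\medskip
\emph{(ii)} By \eqref{eq:nearfair} with $q=n^2$, we need only bound $r_n(c)$
for $c=(n^2+1)^n$. We have $r_1(c)=c+1$, and the argument of Erd\H{o}s and
Rado \cite{ER} gives, with $r=r_{k-1}(c)$,
\[
r_k(c)\leq(r+1)\,c^{\binom{r}{k-1}}\leq c^{\,r^k}\qquad(k\geq2).
\]
Indeed, from that many points one can greedily choose a sequence of $r+1$ in
which the colour of a $k$-set depends only on its first $k-1$ elements. So
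$r_k(c)\leq\rho_k$ for $k\leq n$, where $\rho_1=c+1$ and
$\rho_k=c^{\,\rho_{k-1}^n}$. As $2n\log_2c\leq c^n\leq\rho_{k-1}^n$, we get
$\log_2(\rho_k^{2n})\leq\rho_{k-1}^{2n}$. Also
$\log_2(\rho_1^{2n})\leq2n^2\log_2(n^2+2)\leq n^4$. It follows that
$\log^*r_n(c)\leq n+\log^*(n^4)$, and so $N>r_n(c)$.
\end{proof}

\begin{remark}
The jury tournament uses nothing about the pool except the set $V$. Thus, for
$n\geq C_\varepsilon\log^*N$, the same proof gives a single tournament with
unfairness at least $1-\varepsilon$ at every strict matrix whose entries are
multiples of $1/N$.
\end{remark}

\section{Arbitrarily close players}\label{sect:close}

The wooden spoon \emph{rule} reverses the best $n-1$ players at every strict
matrix, but to turn it into a tournament we had to choose $R$ in terms of
$\eta$. We now show that no cleverer scheduling avoids this.

\begin{theorem}\label{thm:close}
Let $i<j$, and let $\T$ be a symmetric and honest tournament such that
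$\pi_j(P)\geq\pi_i(P)$ for every strict $P$. Then
$\pi_1(P)=\dots=\pi_n(P)=1/n$ for every $P\in\M_n$.
\end{theorem}

The proof uses a rigidity property of honest tournaments, which rules need
not share. Write $\partial_{kl}$ for the derivative with respect to $p_{kl}$,
where $p_{lk}=1-p_{kl}$.

\begin{lemma}\label{lem:rigid}
Let $\T$ be honest, let all entries of $P\in\M_n$ lie in $(0,1)$, and suppose
that $\partial_{kl}\pi_k(P)=0$ for every $l\neq k$. Then
$\pi_k(P')=\pi_k(P)$ for every $P'\in\M_n$ which agrees with $P$ outside row
and column $k$.
\end{lemma}

\begin{proof}
We refine the interpolation used to prove \cite[Lemma 3.2]{HMW}. If $k$ plays
in the $r$th match, let $l_r$ be his opponent and let
$\Delta_r=\pi_k^+(P)-\pi_k^-(P)\geq0$, evaluated in the state where that
match is announced. Otherwise let $l_r=k$ and $\Delta_r=0$. Let $\lambda_r$
be the product of $p'_{ab}/p_{ab}$ over all earlier matches, where $a$ is the
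winner and $b$ the loser. Imagine that the first $r$ matches are governed by
$P'$ and the rest by $P$. Summing the changes in $k$'s win probability as $r$
increases, we obtain
\[
\pi_k(P')-\pi_k(P)
=\sum_r\mathbb{E}_{P'}\big[(p'_{kl_r}-p_{kl_r})\Delta_r\big]
=\sum_r\mathbb{E}_{P}\big[\lambda_r(p'_{kl_r}-p_{kl_r})\Delta_r\big].
\]
As $P'\to P$ we have $\lambda_r\to1$ uniformly, so
$\sum_{l\neq k}\partial_{kl}\pi_k(P)=\sum_r\mathbb{E}_P[\Delta_r]$. By
hypothesis this is zero. Hence every $\Delta_r$ vanishes almost surely under
$P$, and the displayed sum is zero for every $P'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:close}]
The strict matrices are dense in $\D_n$, so $\pi_j\geq\pi_i$ throughout
$\D_n$. As in the treatment of futile tournaments in \cite{HMW}, we use
induction on the number of clones. Let $(Z_m)$ be the statement that the win
vector is uniform at every matrix in $\M_n$ having $m$ mutual clones. Then
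$(Z_n)$ holds by symmetry, and $(Z_1)$ is the theorem. Assume $(Z_m)$ for
some $m\geq2$.

Choose an interval $I\subseteq[n]$ of size $m$ as follows. If $m\leq j-i$,
let it begin at $i$. Otherwise let it contain both $i$ and $j$. Let
$w\in\mathbb{R}^n$ vanish outside $I$, decrease strictly along $I$, and have
sum zero. In either case $w_i>w_j$. Take any strict matrix
$\bar P\in\D_{n-m+1}$ with entries in $(0,1)$, and form $P\in\D_n$ by
replacing its player number $\min I$ with $m$ clones, who occupy $I$.

Put $D_l=\sum_{b\neq l}\partial_{lb}$. Permutations of $I$ fix $P$. So, for
$k,l\in I$, the derivative $D_l\pi_k(P)$ has one value $\alpha$ when $k=l$
and one value $\beta$ when $k\neq l$, while for $k\notin I$ it is the same
for all $l\in I$. The operator $\sum_{l\in I}D_l$ differentiates in a
direction which preserves the clones. Hence $(Z_m)$ gives
$\alpha+(m-1)\beta=0$.

Now let $P(t)$ have entries $p_{ab}+t(w_a-w_b)$. For small $t>0$ this matrix
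is doubly monotonic, and for every $k\in[n]$
\[
\pi_k(P(t))=\frac1n+t\sum_{l\in I}w_lD_l\pi_k(P)+O(t^2)
=\frac1n+\frac{m}{m-1}\,\alpha\,w_k\,t+O(t^2).
\]
Since $\pi_j\geq\pi_i$ there and $w_i>w_j$, we must have $\alpha\leq0$. Fix
$k\in I$. Then $\alpha$ is the sum of the derivatives
$\partial_{kl}\pi_k(P)$, which are non-negative by Lemma \ref{lem:buff}. So
they all vanish, and by Lemma \ref{lem:rigid} $\pi_k$ remains equal to $1/n$
however we change row and column $k$.

The matrices in which the members of $I\setminus\{k\}$ become clones upon
deleting $k$ are parametrized by $\bar P\in\M_{n-m+1}$ and the row of $k$. We
have shown that the polynomial $\pi_k$ equals $1/n$ on a nonempty open set of
these parameters, so it does so on all of them. By symmetry, then, a player
has win probability $1/n$ whenever deleting him leaves a matrix with $m-1$
mutual clones. In a matrix with $m-1$ mutual clones this applies to all the
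other players, and the clones share what is left equally. This proves
$(Z_{m-1})$.
\end{proof}

\section{Final Remarks}\label{sect:final}

We have seen that an organizer who wants an unfair result needs to know very
little about the players. Our examples do exploit the weak form of honesty,
in that many matches are of no consequence to those who play them. This is
not essential. As in \cite[Section 6.1]{HMW}, one can mix any rule with a
small multiple of the rule $\binom n2^{-1}\sum_{l\neq k}p_{kl}$, after which
every win is strictly better than a loss and the win vectors have changed as
little as we please. On the other side, the impossibility statements in
Theorems \ref{thm:convex} and \ref{thm:pool} hold in every sufficiently large
pool. So they are not escaped by assuming a special form for the
probabilities, such as the Bradley--Terry model. We have made no effort to
economize on the number of matches, or on the constant $C_\varepsilon$, which
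is enormous.

Two questions seem to call for new ideas. Theorem \ref{thm:close} concerns a
fixed pair of ranks, and Section \ref{sect:pool} shows how much can change
when the pair is allowed to vary.

\begin{question}
Is there, for some $n$, a symmetric and honest tournament of bounded length
whose win vector is unfair at every strict matrix?
\end{question}

The jury tournament rounds the observed results to a known finite set, and
our analysis does not cover matrices with entries close to the points where
the rounding jumps.

\begin{question}
Given $\varepsilon>0$, how large must $n$ be, in terms of $\eta$, for a
symmetric and honest tournament to have unfairness at least $1-\varepsilon$
on the whole of $\D_n(\eta)$? Is $n=O_\varepsilon(\log^*(1/\eta))$ enough?
\end{question}

\end{document}
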